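# An Elementary Proof of Global Optimality Conditions in Maximizing a Quadratic Function under Strictly Feasible Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty characterized the global maximizers of a convex quadratic function under finitely many strictly convex quadratic constraints satisfying Slater's condition. We give a short proof of this characterization, with two misprints in its statement corrected, that uses no ε-subdifferential calculus. Along a ray, the suitably scaled increment of the objective is an affine function of the reciprocal step length. The two optimality conditions express the signs of its slope and of its value at the end of a half-line. The objective need not be convex.

**Key words:** global optimality condition, convex quadratic constraints, gauge function, Lagrange multipliers

## 1. Introduction

Consider the problem

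$$
(\mathcal P_m)\quad
\begin{cases}
\text{maximize} & f(x):=\frac12\langle Ax,x\rangle+\langle a,x\rangle+\alpha\\
\text{subject to} & x\in C:=\{x\in\mathbb R^n: g_i(x)\leqslant 0,\ i=1,\dots,m\},
\end{cases}
$$

where $m\geqslant1$, $g_i(x):=\frac12\langle Q_ix,x\rangle+\langle b_i,x\rangle+c_i$, and all matrices are symmetric. Suppose that $A\neq0$ is positive semidefinite, the $Q_i$ are positive definite, and Slater's condition holds. Hiriart-Urruty [7, Theorem 8] showed that global maximality is then equivalent to the Karush–Kuhn–Tucker (KKT) condition together with one homogeneous inequality on the interior of the tangent cone.

His proof, the only earlier one known to us, starts from the criterion of [6], an inclusion of ε-subdifferentials in sets of ε-normal directions for every $\varepsilon>0$. It passes to the support functions of these sets, computes both, and eliminates ε with a discriminant. The calculations for general $m$ are omitted there.

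Our purpose is to *prove the theorem for every $m$ without any of this apparatus*. We replace it by the following fact: an affine function is nonpositive on a half-line $(\rho,+\infty)$ exactly when its slope and its value at $\rho$ are nonpositive. What remains is to solve one scalar equation of degree at most two per constraint and to obtain multipliers from Farkas' lemma. The proof in [7] needs these two steps as well.

Comparing a candidate with the far end of each feasible chord is an old idea. It is the classical argument for one constraint [8, 11]. Maximal feasible steps also underlie the copositivity criteria of Bomze and Danninger for polyhedral constraints: see [4] for a convex maximand, treated by ε-calculus, and [1, 2] for an indefinite one. The maximal step for quadratic constraints is computed in [7] itself. Working with its reciprocal, a Minkowski gauge, is familiar from the radial methods of Renegar [9] and Grimmer [5]. Our contribution is to observe that in this variable the theorem of [7] follows directly. For two ellipsoids, conditions of a different kind are given in [3].

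The argument occupies the opening of Section 2, and a substitution in Section 2.3 turns its conclusion into the main result, Theorem 4. The printed formula of [7, Theorem 8] has two misprints and is false if read literally. Theorem 4 is the corrected statement, which agrees with the cases $m=2$ in [7]. Sections 2.1 and 2.2 recover the other explicit conditions of [7] and are not needed for Theorem 4.

## 2. A global optimality condition by reciprocal steps

Our standing assumptions are weaker than those of [7]:

- $A$ is any symmetric matrix;
- $Q_1,\dots,Q_m$ are positive semidefinite;
- Some $x_0$ is *strictly feasible*, that is, $g_i(x_0)<0$ for all $i$ (Slater's condition).

Fix $\bar x\in C$, let $I:=\{i:g_i(\bar x)=0\}$, and write

$$
\begin{aligned}
\ell_0(d)&:=\langle A\bar x+a,d\rangle, & q_0(d)&:=\langle Ad,d\rangle,\\
\ell_i(d)&:=\langle Q_i\bar x+b_i,d\rangle, & q_i(d)&:=\langle Q_id,d\rangle\qquad(1\leqslant i\leqslant m).
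\end{aligned}
$$

The cones denoted by $T(C,\bar x)$ and $\operatorname{int}T(C,\bar x)$ in [7] are

$$
T:=\{d:\ell_j(d)\leqslant0\text{ for all }j\in I\},\qquad
K:=\{d:\ell_j(d)<0\text{ for all }j\in I\}.
$$

If $x$ is strictly feasible, then $x-\bar x\in K$, because $\ell_j(x-\bar x)\leqslant g_j(x)<0$ for $j\in I$. Adding small positive multiples of $x_0-\bar x$ to a vector of $T$ shows that $K$ is dense in $T$. Moving a point of $C$ slightly towards $x_0$ shows, by convexity of the $g_i$, that the strictly feasible points are dense in $C$.

For $d\in K$ and $s>0$, put $x=\bar x+2d/s$. Expanding the quadratic functions gives

$$
\tfrac{s^2}{2}\,g_i(x)=\tfrac12 g_i(\bar x)\,s^2+\ell_i(d)\,s+q_i(d), \tag{1}
$$

$$
\tfrac{s^2}{2}\,[f(x)-f(\bar x)]=\ell_0(d)\,s+q_0(d). \tag{2}
$$

*Sign of the constraints.* As a polynomial in $s$, the right side of (1) has degree one if $i\in I$ and degree two otherwise. In both cases its leading coefficient is negative and its constant term is nonnegative. So it has a root $\rho_i(d)\geqslant0$, and its other root, if any, is $\leqslant0$. For $s>0$, therefore, $g_i(x)<0$ if and only if $s>\rho_i(d)$. Set

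$$
\rho(d):=\max_{1\leqslant i\leqslant m}\rho_i(d).
$$

The points $\bar x+2d/s$ with $d\in K$ and $s>\rho(d)$ are thus strictly feasible. Every strictly feasible $x$ is one of them: take $d=x-\bar x$ and $s=2$.

*Sign of the increment of $f$.* By density, $\bar x$ is a global maximizer if and only if $f(x)\leqslant f(\bar x)$ at all strictly feasible $x$. By (2), this means that

$$
\ell_0(d)\,s+q_0(d)\leqslant0\quad\text{for all }d\in K\text{ and all }s>\rho(d).
$$

The left side is affine in $s$. It is nonpositive on $(\rho(d),+\infty)$ exactly when its slope and its value at $\rho(d)$ are nonpositive. We have proved the following.

**THEOREM 1.** *Under the standing assumptions, $\bar x\in C$ is a global maximizer in $(\mathcal P_m)$ if and only if both of the following hold:*

$$
\ell_0(d)\leqslant0\quad\text{for all }d\in K; \tag{3}
$$

$$
q_0(d)+\rho(d)\,\ell_0(d)\leqslant0\quad\text{for all }d\in K. \tag{4}
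$$

It remains to write (3) and (4) in the notation of [7].

*The multipliers.* Farkas' lemma [10, Section 7.3] states that a linear form on $\mathbb R^n$ is nonpositive wherever finitely many given linear forms are all nonpositive if and only if it is a nonnegative combination of them. Since $K$ is dense in $T$, condition (3) is therefore equivalent to the existence of $\bar\mu_j\geqslant0$, $j\in I$, with

$$
A\bar x+a=\sum_{j\in I}\bar\mu_j(Q_j\bar x+b_j),\qquad\text{that is,}\qquad \ell_0=\sum_{j\in I}\bar\mu_j\ell_j. \tag{5}
$$

Empty sums are zero.

*The roots.* Following [7], put

$$
\mathcal R_i(d):=\tfrac12\Big(\ell_i(d)-\sqrt{\ell_i(d)^2-2q_i(d)g_i(\bar x)}\Big).
$$

We use this notation for $i\in I$ too, in which case $\mathcal R_i=\ell_i$ on $T$. If $Q_i$ is positive definite and $d\in K\setminus\{0\}$, then $\mathcal R_i(d)<0$, and the positive root of the polynomial in (1) is

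$$
\rho_i(d)=-\frac{q_i(d)}{\mathcal R_i(d)}. \tag{6}
$$

To check this, substitute in (1) and use $\mathcal R_i^2-\ell_i\mathcal R_i+\frac12q_i\,g_i(\bar x)=0$.

**REMARK 1.** If $A\neq0$ is positive semidefinite, then (4) implies (3), so (4) alone characterizes global maximality. Indeed, (4) forces $\ell_0(d)<0$ at each $d\in K$ with $q_0(d)>0$, and these $d$ are dense in the open set $K$.

### 2.1. THE CONDITION WITH ONE INEQUALITY CONSTRAINT

Let $m=1$ and $g_1(\bar x)=0$. Then $K$ is an open half-space, on which $\rho=-q_1/\ell_1$. Given (5), condition (4) says that $q_0-\bar\mu_1q_1\leqslant0$ on $K$. By evenness and continuity, this inequality extends to $\mathbb R^n$. We obtain [7, Theorem 3], a case of Moré's theorem [8].

**THEOREM 2.** *Under the standing assumptions, a point $\bar x$ with $g_1(\bar x)=0$ is a global maximizer in $(\mathcal P_1)$ if and only if, for some $\bar\mu_1\geqslant0$, we have $A\bar x+a=\bar\mu_1(Q_1\bar x+b_1)$ and $\bar\mu_1Q_1-A$ is positive semidefinite.*

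When $A\neq0$ is positive semidefinite, Remark 1 and evenness give the equivalent condition $q_0-q_1\ell_0/\ell_1\leqslant0$ wherever $\ell_1\neq0$. This is [7, Theorem 2].

### 2.2. THE CONDITION WITH TWO INEQUALITY CONSTRAINTS

Let $m=2$, with $Q_1$ and $Q_2$ positive definite. For $d\in K\setminus\{0\}$, insert (6) in (4) and multiply by $\mathcal R_1(d)\mathcal R_2(d)>0$. The resulting expression is continuous on $T$, in which $K\setminus\{0\}$ is dense. With Remark 1, this gives Theorems 4 and 6 of [7] in a single statement.

**THEOREM 3.** *Let $A\neq0$ be positive semidefinite, let $Q_1,Q_2$ be positive definite, and assume Slater's condition. Then $\bar x\in C$ is a global maximizer in $(\mathcal P_2)$ if and only if*

$$
q_0(d)\mathcal R_1(d)\mathcal R_2(d)-\ell_0(d)\min\{q_1(d)\mathcal R_2(d),\,q_2(d)\mathcal R_1(d)\}\leqslant0\quad\text{for all }d\in T.
$$

### 2.3. THE CONDITION WITH $m$ INEQUALITY CONSTRAINTS

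Let $m$ be arbitrary and all the $Q_i$ positive definite. We know that global maximality is equivalent to (5) together with (4), and the inequality in (4) is trivial at $d=0$. For $d\in K\setminus\{0\}$ and $j\in I$ we have $-\ell_j(d)>0$, so (5) and (6) give

$$
\rho(d)\,\ell_0(d)
=-\sum_{j\in I}\bar\mu_j\max_{1\leqslant i\leqslant m}\big(-\ell_j(d)\,\rho_i(d)\big)
=-\sum_{j\in I}\bar\mu_j\max_{1\leqslant i\leqslant m}\frac{\ell_j(d)}{\mathcal R_i(d)}\,q_i(d).
$$

Substituting this in (4), and recalling that $\mathcal R_i(d)=\ell_i(d)$ for $i\in I$, completes the proof of the main result.

**THEOREM 4** (Hiriart-Urruty [7, Theorem 8], for $A\neq0$ positive semidefinite). *Let $A$ be symmetric, let $Q_1,\dots,Q_m$ be positive definite, and assume Slater's condition. Then $\bar x\in C$ is a global maximizer in $(\mathcal P_m)$ if and only if there are $\bar\mu_j\geqslant0$, $j\in I$, such that*

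$$
A\bar x+a=\sum_{j\in I}\bar\mu_j(Q_j\bar x+b_j)
$$

*and, for every nonzero $d\in K=\operatorname{int}T(C,\bar x)$,*

$$
\begin{aligned}
\langle Ad,d\rangle-\sum_{j\in I}\bar\mu_j\max\bigg\{\langle Q_jd,d\rangle;\ \ 
&\frac{\langle Q_j\bar x+b_j,d\rangle}{\langle Q_i\bar x+b_i,d\rangle}\langle Q_id,d\rangle,\ i\in I\setminus\{j\};\\
&\frac{\langle Q_j\bar x+b_j,d\rangle}{\mathcal R_i(d)}\langle Q_id,d\rangle,\ i\notin I\bigg\}\leqslant0.
\end{aligned}\tag{7}
$$

**REMARKS 2.**

- The left side of (7) equals that of (4), so it is the same for all multipliers satisfying (5). The restriction $d\neq0$ is automatic unless $I$ is empty.

- For $m=2$, Theorem 4 gives Theorems 5 and 7 of [7] as printed. The formula printed in Theorem 8 of [7] departs from those two theorems, and from (7), in two places: it has min in place of max, and it lacks the factor $\langle Q_id,d\rangle$ for $i\in I\setminus\{j\}$. That printed condition implies (7), since its minimum is at most $\langle Q_jd,d\rangle$. Its sufficiency therefore follows from Theorem 4.

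- The printed condition is not necessary. In $\mathbb R^2$, take
$$
f(x)=\tfrac12x_1^2-x_1,\qquad g_1(x)=\tfrac12\|x\|^2-2x_1,\qquad g_2(x)=\tfrac12\|x\|^2-x_2.
$$
The point $(\frac12,\frac12)$ is strictly feasible. On $C$ we have $0\leqslant x_1\leqslant1$, so $\bar x=0$ is a global maximizer. Its only multipliers are $\bar\mu_1=\frac12$ and $\bar\mu_2=0$. At $d=(2,1)\in K$, the printed expression equals $4-\frac12\min\{5,4\}=2>0$. Correcting either misprint alone gives $\frac32>0$, whereas (7) gives $4-\frac12\max\{5,20\}=-6$.

## 3. Conclusion

Under convex quadratic constraints and Slater's condition, global maximality of a quadratic function comes down to the sign of one affine function on a half-line for each direction in $K$:

- the sign of its slope gives the KKT condition;
- the sign of its endpoint value gives (4), which for positive definite $Q_i$ is Hiriart-Urruty's homogeneous inequality.

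The number of constraints enters only through the maximum defining the endpoint, and convexity of the objective plays no part. The simplification concerns the proof only: the condition must still be verified over a whole cone of directions.
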